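# Learning Large-Scale MTP₂ Gaussian Graphical Models via Block Decomposition of the Optimal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider penalized likelihood estimation of Gaussian graphical models that are multivariate totally positive of order two (MTP₂). Wang, Ying and Palomar showed that this problem splits at the bridges of the thresholded sample covariance graph. It splits more finely, at every cut vertex of the *optimal* graph, but that graph is unknown. We show that this finer decomposition can be found without solving the full problem. Suppose that the edges whose optimality condition has slack below $\gamma$ form blocks of at most $b$ vertices. Our algorithm then returns the exact optimum from sub-problems on at most $b$ variables. Its additional cost is nearly linear in the size of the thresholded graph, for fixed $b$ and $\gamma$ and thresholded correlations bounded away from one. The thresholded graph may be dense or an expander, and no bound on degrees or on the condition number is needed.

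## 1 Introduction

A Gaussian graphical model records conditional dependence through the nonzero entries of a precision matrix. The model is MTP₂ when all off-diagonal entries of that matrix are nonpositive. This constraint suits positively dependent data and acts as a regularizer [2, 3]. General solvers spend at least order $p^3$ operations per iteration on $p$ variables [2, 4], so large instances call for decomposition.

Wang, Ying and Palomar [1] delete the bridges of the thresholded sample covariance graph, solve one sub-problem on each remaining component, and fill in the bridge entries explicitly. A connected thresholded graph without bridges is not reduced at all, however simple the solution is. This paper removes that limitation. Our contributions are as follows.

- We characterize the families of sub-problems, joined at single vertices, that reproduce the optimum. The finest consists of the blocks of the optimal graph, and the main theorem of [1] is a special case.
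- We give an algorithm that finds this finest decomposition and certifies it. Its cost is governed by the blocks of a graph of nearly tight edges, which can have bounded size when the thresholded graph is almost complete. This is the main contribution.
- We extend the explicit formula for bridges to a two-sided bound for every edge, and we identify all edges for which the formula is exact.

### 1.1 Notation and Organization

Let $V=\{1,\dots,p\}$ with $p\ge2$, let $e_i$ be the coordinate vectors, and put $E_i=e_ie_i^\top$. For $B\subseteq V$, $X_B$ is the principal submatrix of $X$ on $B$. Matrices indexed by $B$ are padded with zeros when necessary.

- **Support graph.** $\operatorname{supp}(X)$ has an edge $ij$ whenever $i\ne j$ and $X_{ij}\neq0$.
- **Z-matrix.** This is a symmetric matrix with nonpositive off-diagonal entries. The positive definite Z-matrices (M-matrices) form the set $\mathcal M^p$.
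- **Block.** A block of a graph is the vertex set of a bridge or of a maximal 2-vertex-connected subgraph.

Section 2 states the problem and reviews earlier work. Section 3 gives the results, Section 4 an example, and Section 5 the limitations. The proofs are in the appendix.

## 2 Problem Formulation and Related Works

### 2.1 Problem Formulation

Given a sample covariance matrix $S$ and symmetric penalties $\Lambda_{ij}\ge0$, the problem is

$$\min_{\Theta\in\mathcal M^p}\ -\log\det\Theta+\langle S,\Theta\rangle+\sum_{i\ne j}\Lambda_{ij}|\Theta_{ij}|.\tag{1}$$

**Assumption 2.1.** $S_{ii}>0$ for all $i$, and $S_{ij}<\sqrt{S_{ii}S_{jj}}$ for all $i\ne j$.

We assume this throughout, as in [1]. After rescaling variables and penalties, $S_{ii}=1$. Put $C_{ii}=1$ and $C_{ij}=\max\{S_{ij}-\Lambda_{ij},0\}$ for $i\neq j$. The *thresholded graph* is $G=\operatorname{supp}(C)$, and $m$ is its number of edges. Let $\delta=1-\max_{i\ne j}C_{ij}>0$.

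The inverse $R$ of any $\Theta\in\mathcal M^p$ is nonnegative, with $R_{ij}>0$ exactly when $i$ and $j$ are connected in $\operatorname{supp}(\Theta)$. The KKT conditions of (1) can therefore be written as

$$R_{ii}=1,\qquad R_{ij}\ge C_{ij},\qquad \Theta_{ij}(R_{ij}-C_{ij})=0.\tag{2}$$

They are also the KKT conditions for minimizing $f(\Theta)=-\log\det\Theta+\langle C,\Theta\rangle$ over $\mathcal M^p$. Every Z-matrix $P\succeq0$ satisfies

$$\langle C,P\rangle\ge\delta\operatorname{tr}P+(1-\delta)\mathbf 1^\top P\mathbf 1\ge\delta\operatorname{tr}P.\tag{3}$$

Hence $f$ has a unique minimizer $\Theta^\star$, which solves (1). We write $R^\star=(\Theta^\star)^{-1}$ and $f^\star=f(\Theta^\star)$. The *optimal graph* is $G^\star=\operatorname{supp}(\Theta^\star)\subseteq G$.

### 2.2 Related Works

Splitting along the connected components of a thresholded graph is exact for the graphical lasso [5] and for (1) [6]. Closed forms are known for acyclic thresholded graphs [6, 7] and, under further conditions, for chordal ones [8]. The linear-time method of [9] needs a thresholded matrix with a sparse Cholesky factor. The closest work is [1]. All of these require a favorable structure in the thresholded graph itself.

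When the graph is known, the likelihood factorizes over complete separators [10]. This applies to the optimal graph by [3, Corollary 2.4], and part (a) of our main theorem is close to that observation. Lauritzen, Uhler and Zwiernik [3, Section 4] also discard edges by comparison with path products and obtain a closed form in special cases. Section 4 shows that such screening can miss the decomposition entirely. The recent spectral method of [11] sparsifies an estimate after it has been fitted.

We use several existing tools. These are the representation of M-matrices by vectors with two nonzero entries [12], multiplicative updates with sketched leverage scores [13, 14], fast M-matrix solvers [15], and the analysis of Bregman proximal steps [16, 17]. A direct combination in the manner of [13] gives objective error $\varepsilon p$, which does not determine the decomposition. What is new here, to our knowledge, is the pair of estimates in Theorems 3.2 and 3.3, which together give exact recovery.

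## 3 Proposed Methods

### 3.1 Block Forests and Near-Tight Graphs

A *block forest* is a family $\mathcal B$ of subsets of $V$, each of size at least two, whose vertex–member incidence graph is acyclic. The blocks of any graph form one. We say that $\mathcal B$ *covers* an edge if some member contains both ends. A cycle of covered edges lies in a single member, and $\sum_{B\in\mathcal B}(|B|-1)\le p-1$. Vertices $i,j$ in the same tree are joined by a unique *route* $i=v_0,B_1,v_1,\dots,B_s,v_s=j$.

The *sub-problem* on $B$ is (1) with data $S_B,\Lambda_B$. Equivalently, it minimizes $f_B(X)=-\log\det X+\langle C_B,X\rangle$ over M-matrices. Let $\widehat\Theta_B$ be its solution and $\widehat R_B$ the inverse. Define

$$\Theta^{\mathcal B}=I+\sum_{B\in\mathcal B}\big(\widehat\Theta_B-I_B\big).\tag{4}$$

By Lemma A.1, the inverse of this matrix is given by products along routes:

$$R^{\mathcal B}_{ij}=\prod_{t=1}^s[\widehat R_{B_t}]_{v_{t-1}v_t},\qquad\text{and }R^{\mathcal B}_{ij}=0\text{ if there is no route}.\tag{5}$$

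For $\gamma\in(0,1]$, the *near-tight graph* is

$$G_\gamma=\{ij\in G:\ R^\star_{ij}<C_{ij}+\gamma\}.$$

Then $G^\star\subseteq G_\gamma\subseteq G_1=G$. If the edges of $G$ satisfy strict complementarity in (2), then $G_\gamma=G^\star$ for small $\gamma$. We denote the blocks of $G^\star$ by $\mathcal B^\star$.

### 3.2 Main Results

We count exact real operations, including $\exp$, $\log$ and square roots. As in the theorem of [1], sub-problems are solved exactly. The input is the list of nonzero entries of $C$.

**Theorem 3.1.**

(a) *For a block forest $\mathcal B$, the following are equivalent: (i) $\Theta^{\mathcal B}=\Theta^\star$; (ii) $\mathcal B$ covers $G^\star$; (iii) $R^{\mathcal B}_{ij}\ge C_{ij}$ for every edge $ij$ of $G$.*

(b) *There is a randomized algorithm that, given $C$, $\gamma\in(0,1]$ and an integer $b\ge2$, either returns $\Theta^\star$ and $\mathcal B^\star$ or reports failure. It solves $O(p\log p)$ sub-problems, each on at most $b$ vertices, and uses*

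$$(m+p)\left(\frac{b\log p}{\gamma\delta}\right)^{O(1)}$$

*further operations. If every block of $G_\gamma$ has at most $b$ vertices, it succeeds with probability at least $1-1/p$.*

**Comments.** By (a), every block forest that reproduces $\Theta^\star$ has each block of $G^\star$ inside a member. Thus $\mathcal B^\star$ is the finest one. The algorithm never returns a wrong answer, so unknown parameters can be handled by trying $b=2^j$ and $\gamma=2^{-j}$ for $j=1,2,\dots$.

Part (b) rests on converting between objective error and the number of incorrect blocks,

$$d(\mathcal B)=|\mathcal B\,\triangle\,\mathcal B^\star|.$$

In the next two theorems, every block of $G_\gamma$ is assumed to have at most $b$ vertices.

**Theorem 3.2 (Rounding).** *Let $\Theta\in\mathcal M^p$ be supported on $G$. A deterministic procedure returns a block forest $\mathcal B$, with members of size at most $b$, such that*

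$$d(\mathcal B)\le50\,b^8\gamma^{-3}\,\big(f(\Theta)-f^\star\big).$$

*It uses $O(p)$ sub-problems of size at most $b$ and $(m+p)(b\log p)^{O(1)}$ further operations.*

**Theorem 3.3 (Refinement).** *Let $\mathcal B\neq\mathcal B^\star$ be a block forest with members of size at most $b$ whose sub-problems have been solved. Let $0<\varepsilon\le1/10$ and $\ell=\lceil(b/\delta)\log(1/\varepsilon)\rceil$. With probability at least $1-p^{-2}$, a procedure using $(m+p)(b\log p/(\varepsilon\delta))^{O(1)}$ operations returns $\Theta\in\mathcal M^p$, supported on $G$, such that*

$$f(\Theta)-f^\star\le24\,\varepsilon b^2\ell\,d(\mathcal B).$$

Neither inequality contains $p$. An accuracy $\varepsilon$ that is independent of $p$ therefore suffices to halve $d(\mathcal B)$.

**The role of MTP₂ constraints.** Nonnegativity of the inverse makes (2) automatic outside $G$. The sign pattern also lets us approximate feasible matrices using a few rank-one terms per edge. Finally, it permits linear solves whose cost depends only polylogarithmically on the condition number.

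**Proposed solving framework.** Set $\varepsilon=\big(\gamma^3\delta/(4800\,b^{11})\big)^2$ and $\mathcal B=\emptyset$.

1. If condition (iii) holds, return $\Theta^{\mathcal B}$ and the blocks of its support.
2. Otherwise refine $\mathcal B$ to a matrix $\Theta$, round $\Theta$ to a new $\mathcal B$, and return to step 1.

Report failure if (iii) still fails after $\lceil\log_2p\rceil$ executions of step 2, or if the operation budget is exceeded.

### 3.3 Connection to Existing Research

Since $G^\star\subseteq G$, part (a) gives a decomposition that needs no search.

**Corollary 3.4.** *If $\mathcal B$ covers $G$, then $\Theta^\star=\Theta^{\mathcal B}$. In particular, Problem (1) splits at every cut vertex of $G$.*

To recover the main theorem of [1], let $\mathcal B$ consist of the bridges of $G$ and the non-singleton components left after deleting them. For a bridge $B=\{i,j\}$ with $c=C_{ij}$,

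$$\widehat\Theta_B-I_B=\frac1{1-c^2}\begin{pmatrix}c^2&-c\\-c&c^2\end{pmatrix},$$

which gives the bridge entries and diagonal corrections of [1]. The bridge formula also extends to all edges. Write $\varphi(c)=c/(1-c^2)$.

**Proposition 3.5.** *Let $uv$ be an edge of $G$, and let $U\subset V$ contain $u$ but not $v$. Then*

$$\varphi(C_{uv})-\sum_{\substack{i\in U,\ j\notin U\\(i,j)\ne(u,v)}}\varphi(C_{ij})\ \le\ -\Theta^\star_{uv}\ \le\ \varphi(C_{uv}).$$

*The upper bound is attained if and only if $uv$ is a bridge of $G^\star$.*

Thus an edge belongs to $G^\star$ whenever its $\varphi$-weight exceeds that of the rest of some cut. The sufficient condition in [1] is the case of a cut with one edge.

## 4 An Illustrative Example

On a 4-cycle, take the precision matrix with diagonal entries $7/6$ and edge entries $-7/24$. Its inverse has unit diagonal, adjacent entries $2/7$ and opposite entries $1/7$. Join $k\ge2$ such cycles at a common vertex $o$ by (4), and let $S$ be the resulting covariance matrix, so $p=3k+1$. Let $c_s$ be the vertex opposite $o$ in cycle $s$. Set $\Lambda_{ij}=0$ on cycle edges, $\Lambda_{oc_s}=1/7$, and $\Lambda_{ij}=1/200$ elsewhere.

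By (2), $R^\star=S$. The graph $G$ is complete except for the pairs $oc_s$, so [1] leaves a single problem of size $p$. All entries of $S$ are at least $1/49$, so its condition number is at least $p/49$.

Screening by path products creates no cut vertex. Indeed, inverse M-matrices with unit diagonal satisfy $S_{ij}\ge S_{ix}S_{xj}$. An indirect path in $G$ from $c_s$ to $c_t$ has a second vertex $x\ne o$, so its product is at most

$$S_{c_sx}S_{xc_t}\le4/343<1/49-1/200=C_{c_sc_t}.$$

All edges $c_sc_t$ survive, as do the cycle edges, and together they form a 2-connected graph.

On the other hand, $G_{1/200}=G^\star$ has blocks of size four, and $\delta=5/7$. Theorem 3.1 solves the problem in $m\log^{O(1)}p$ operations and sub-problem calls. Now raise the penalties so that only the cycles and a bounded-degree expander on the $c_s$ remain. The cost becomes $p\log^{O(1)}p$, although $G$ still has treewidth $\Omega(p)$.

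## 5 Conclusions and Discussions

The MTP₂ estimator can be decomposed exactly along the blocks of its own graph, even when the thresholded graph does not reveal them. The running-time bound is asymptotic. Its exponent is large, we have not optimized it, and we report no experiments. It is polynomial in $1/\gamma$ and $1/\delta$, and we do not know whether a logarithmic dependence is possible. When $G_\gamma$ has a large block, part (b) offers no speed-up, although Corollary 3.4 still applies.

# Appendix

## A Proof of Theorem 3.1(a)

Choose a root vertex in each tree of $\mathcal B$, counting isolated vertices as trees. Each member $B$ then has a parent vertex $v_B\in B$. Put $P_B=\widehat\Theta_B-E_{v_B}$. Equation (4) becomes

$$\Theta^{\mathcal B}=\sum_{\text{roots }r}E_r+\sum_{B\in\mathcal B}P_B.\tag{6}$$

**Lemma A.1.** *Each $P_B$ is a positive semidefinite Z-matrix, supported on $G$, with $\langle C,P_B\rangle=|B|-1$. The matrix $\Theta^{\mathcal B}$ lies in $\mathcal M^p$, has determinant $\prod_B\det\widehat\Theta_B$, and has inverse (5). It minimizes $f$ among the M-matrices whose support is covered by $\mathcal B$.*

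*Proof.* By (2) on $B$, $\langle C_B,\widehat\Theta_B\rangle=|B|$, and the Schur complement of $\widehat\Theta_B$ onto $v_B$ equals $1$. This gives the first statement.

The conditional density of $N(0,\widehat R_B)$ given $x_{v_B}$ is

$$(2\pi)^{-(|B|-1)/2}(\det\widehat\Theta_B)^{1/2}\exp(-x^\top P_Bx/2).$$

Draw independent standard normals at the roots, and proceed down the trees with these conditional laws. By (6), the resulting vector has precision matrix $\Theta^{\mathcal B}$, with the stated determinant. By induction, its marginal on each $B$ is $N(0,\widehat R_B)$. Each interior vertex of a route separates its ends in the support graph, so conditional independence gives (5).

Finally, let $\Theta\in\mathcal M^p$ have support covered by $\mathcal B$. Conditions (2) on the members give

$$\langle C-R^{\mathcal B},\Theta\rangle\ge0=\langle C-R^{\mathcal B},\Theta^{\mathcal B}\rangle.$$

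Since $\nabla f(\Theta^{\mathcal B})=C-R^{\mathcal B}$, convexity finishes the proof. ∎

Now (i) implies (ii) by (4), and (ii) implies (i) by the lemma and uniqueness. The matrix $\Theta^{\mathcal B}$ satisfies all of (2) except possibly the inequalities on edges of $G$. Hence (i) is equivalent to (iii). ∎

## B Proof of Theorem 3.2

### B.1 The Procedure

Maintain a forest $F$ on $V$, initially without edges. Its edges are partitioned into subtrees, called *pieces*, whose vertex sets form a block forest $\mathcal B$. To *link* an edge $ij$, do the following.

- If $i$ and $j$ lie in different trees, add $ij$ to $F$ as a new piece.
- Otherwise unite the pieces that contain an edge of the $F$-path from $i$ to $j$. If the union would have more than $b$ vertices, *reject* the link and change nothing.

Call $ij$ *heavy* if $|\Theta_{ij}|\ge\alpha:=\gamma^2/(20b^4)$.

**Stage 1.** Link all heavy edges.

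**Stage 2.** Perform $2b$ sweeps. In each, list the edges of $G$ with $R^{\mathcal B}_{ij}<C_{ij}$, and then link them.

Return the blocks of $\operatorname{supp}(\Theta^{\mathcal B})$.

Fewer than $2p$ pieces are ever created. Keep the trees rooted, and re-root the smaller one when two are joined. This costs $O(p\log p)$ in total, and each link then costs $b^{O(1)}$. In each sweep, pointer doubling evaluates (5) in $O(\log p)$ operations per edge after $O(p\log p)$ preprocessing. This proves the cost bound.

### B.2 Most Blocks Are Estimated Accurately

Call the blocks of $G_\gamma$ *cells*. By Theorem 3.1(a), formulas (4) and (5) for the cells give $\Theta^\star$ and $R^\star$. An edge of $G$ is *inner* if it lies in a cell, and *crossing* otherwise. Crossing edges satisfy $R^\star_{ij}\ge C_{ij}+\gamma$.

Let $g=f(\Theta)-f^\star$, and let $\mu$ be the sum of $|\Theta_{ij}|$ over crossing edges. By convexity and (2),

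$$g\ge\langle C-R^\star,\Theta\rangle\ge2\gamma\mu.$$

The number $n_1$ of heavy crossing edges is therefore at most $10b^4g/\gamma^3$.

To *delete* an edge from an M-matrix $X$, add $|X_{ij}|(e_i+e_j)(e_i+e_j)^\top$. The result is an M-matrix with zero $(i,j)$ entry, and the objective rises by at most $4|X_{ij}|$. Deleting all crossing edges of $\Theta$ gives $\Theta^\circ$ with $f(\Theta^\circ)\le f^\star+3g/\gamma$.

Root the forest of cells, and eliminate the cells from $\Theta^\circ$, leaves first. For a leaf cell $Q$ with parent vertex $v$, let $M_Q$ be the current matrix on $Q$, with its $(v,v)$ entry reset so that the Schur complement onto $v$ is $1$. Eliminating $Q\setminus\{v\}$ subtracts $M_Q-E_v$ and divides the determinant by $\det M_Q$. Each $M_Q$ is an M-matrix with the same off-diagonal entries as $\Theta_Q$. Positive numbers $s_r$ remain at the roots, and

$$f(\Theta^\circ)=\sum_Q\big(f_Q(M_Q)-1\big)+\sum_r(s_r-\log s_r).$$

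By Lemma A.1, $f^\star$ has the same expression with $\widehat\Theta_Q$ in place of $M_Q$ and $s_r=1$. Hence

$$\sum_Q\big(f_Q(M_Q)-f_Q(\widehat\Theta_Q)\big)\le3g/\gamma.$$

The terms are nonnegative. Call $Q$ *good* if its term is at most $\gamma^2/(10b^2)$. The number $n_2$ of other cells is at most $30b^2g/\gamma^3$. Thus

$$n:=n_1+bn_2\le25b^4g/\gamma^3.\tag{7}$$

**Lemma B.1.** *Let $Q$ be good, and let $\mathcal A$ be a block forest on $Q$ covering the heavy edges inside $Q$. Then $|R^{\mathcal A}_{ij}-R^\star_{ij}|<\gamma/b$ for $i,j\in Q$. In particular, if $i,j\in Q$ and $R^\star_{ij}\ge\gamma$, then $i$ and $j$ are connected by heavy edges.*

*Proof.* Put $\theta=\gamma/b\le1/2$. Deleting the non-heavy edges of $M_Q$ costs less than $2\alpha b^2=\theta^2/10$. Lemma A.1 then gives $f_Q(\Theta^{\mathcal A})-f_Q(\widehat\Theta_Q)<\theta^2/5$.

By (2), this difference is at least $\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues of $R^\star_Q\Theta^{\mathcal A}$. If $|1/\lambda-1|\ge\theta$, then $\lambda\le1-2\theta/3$ or $\lambda\ge1+\theta$. In both cases $\lambda-1-\log\lambda\ge2\theta^2/9$, which is too large. Therefore

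$$(1-\theta)R^\star_Q\prec R^{\mathcal A}\prec(1+\theta)R^\star_Q.$$

The entrywise bound follows because $R^\star$ has unit diagonal. For the last claim, take $\mathcal A$ to be the blocks of the heavy edges inside $Q$. ∎

### B.3 Errors Do Not Spread

**Step 1: $F$ never has more than $n$ crossing edges.** Stage 1 adds at most $n_1$, and afterwards $F$ has the same components as the graph of heavy edges. Enlarge that graph by joining all pairs inside cells that are not good. The number of components drops by at most $(b-1)n_2$.

For a crossing edge $ij$, every factor of $R^\star_{ij}$ in (5) is at least $\gamma$. By Lemma B.1, $i$ and $j$ are connected in the enlarged graph. The crossing edges added in Stage 2 form a forest on the heavy components, so there are at most $(b-1)n_2$ of them.

**Step 2: spoiled cells.** Call a piece *mixed* if it is not contained in a cell. Call a cell $Q$ *spoiled* if it shares two vertices with a mixed piece, or if two of its vertices are joined by an $F$-path that leaves $Q$. A spoiled cell stays spoiled.

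If there are $x$ mixed pieces and $y$ crossing edges in $F$, then

$$\#\{\text{spoiled cells}\}\le(b-1)x+y.\tag{8}$$

Indeed, a piece shares two vertices with at most $b-1$ cells. For each cell of the second kind, choose a witnessing pair. These pairs and the inner edges of $F$ form a forest. Otherwise there would be a cycle within one cell, giving an $F$-path inside that cell between its chosen pair. Each pair is connected in $F$, so this forest has at most as many edges as $F$. There are therefore at most $y$ pairs, which proves (8).

While $Q$ is unspoiled, every piece along an $F$-path between vertices of $Q$ lies inside $Q$. Hence no link inside $Q$ is rejected. Moreover, $R^{\mathcal B}_Q=R^{\mathcal A}$, where $\mathcal A$ consists of the pieces inside $Q$.

Linking an inner edge along unmixed pieces produces an unmixed piece, since a cycle of inner edges lies in one cell. So the number of mixed pieces grows only when a crossing edge is linked, and then by at most one. After Stage 1 there are at most $n_1$ mixed pieces and, by (8), at most $bn_1$ spoiled cells.

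Call a cell *sound* if it is good and is unspoiled at the end of Stage 1. At most $n_2+bn_1\le bn$ cells are not sound. Throughout Stage 2, $\mathcal B$ covers all heavy edges inside sound cells.

**Step 3: there are never more than $b^2n$ mixed pieces.** Mark the following edges of the final forest $F$:

- one edge of each piece that is mixed after Stage 1;
- all crossing edges;
- all edges inside cells that are not sound.

At most $n_1+n+(b-1)bn\le b^2n$ edges are marked. We claim that throughout Stage 2 every mixed piece contains a marked edge.

Consider a first violation. It must arise from linking a listed crossing edge $ij$ along pieces with no marked edge. These pieces are unmixed and lie in sound cells. The $F$-path has fewer than $b$ edges, so it follows a route $i=v_0,Q_1,\dots,Q_s,v_s=j$ of sound cells with $s<b$.

Each $R^\star_{v_{t-1}v_t}$ is at least $\gamma$, so $i$ and $j$ were already connected after Stage 1, by Lemma B.1. When $ij$ was listed, the $F$-path was therefore the same, and its pieces lay inside the cells $Q_t$. At that time, put

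$$\mathcal A_t=\{B\cap Q_t:\ B\in\mathcal B,\ |B\cap Q_t|\ge2\}.$$

This is a block forest covering the heavy edges of $Q_t$, and it contains the pieces of the path from $v_{t-1}$ to $v_t$. All correlations lie in $[0,1]$, so (5) and Lemma B.1 give

$$R^{\mathcal B}_{ij}=\prod_{t=1}^sR^{\mathcal A_t}_{v_{t-1}v_t}\ge R^\star_{ij}-s\gamma/b>C_{ij}.$$

Thus $ij$ was not listed, a contradiction.

**Step 4: conclusion.** By (8), at most $(b-1)b^2n+n\le b^3n$ cells are ever spoiled. Let $Q$ be any other cell, and let $\mathcal A$ be the pieces inside it.

If a sweep lists an edge inside $Q$, that edge was uncovered and becomes covered, so $\mathcal A$ changes. It can change at most $2b-3$ times, through $b-1$ new edges and $b-2$ unions. Hence some sweep lists no edge inside $Q$. By Theorem 3.1(a) on $Q$, we then have $\Theta^{\mathcal A}=\widehat\Theta_Q$. This persists, because covered edges stay covered.

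The output therefore agrees with $\mathcal B^\star$ inside every unspoiled cell. Any other block of either family lies in a spoiled cell, or is an output block inside a mixed piece. By (7), their number is at most

$$2(b-1)b^3n+(b-1)b^2n\le2b^4n\le50b^8g/\gamma^3.\qquad∎$$

## C Proof of Theorem 3.3

### C.1 A Finite Dictionary

Root $\mathcal B$, and let $q=\lceil\sqrt{2/(\varepsilon\delta)}\rceil$. The *atoms* $A_1,\dots,A_N$ are:

- $E_i$, for $i\in V$;
- $P_B/(|B|-1)$, for $B\in\mathcal B$;
- $aa^\top/(a^\top Ca)$, where $a=se_i-(1-s)e_j$, $ij\in G$ and $s\in\{0,1/q,\dots,1\}$.

Each atom is a positive semidefinite Z-matrix supported on $G$, has rank at most $b$, and satisfies $\langle C,A_k\rangle=1$. Also $N=O(p+mq)$. For $w\ge0$, define

$$\Theta(w)=\sum_kw_kA_k,\qquad\Phi(w)=f(\Theta(w))=-\log\det\Theta(w)+\|w\|_1.$$

Then $\nabla\Phi=\mathbf 1-\sigma$, where $\sigma_k(w)=\langle\Theta(w)^{-1},A_k\rangle$.

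Equation (6) represents $\Theta^{\mathcal B}$ by weights of total mass $p$. Add $1/N$ to every coordinate of this weight vector to obtain $w^0$.

**Lemma C.1.** *For every Z-matrix $M\succeq0$ supported on $G$, there is $w\ge0$ with $\Theta(w)\succeq M$ and $\|w\|_1\le(1+\varepsilon)\langle C,M\rangle$.*

*Proof.* The Perron–Frobenius theorem, applied to each component, gives $u>0$ with $Mu\ge0$. Comparing entries shows, as in [12], that

$$M=\sum_{i<j}\frac{|M_{ij}|}{u_iu_j}(u_je_i-u_ie_j)(u_je_i-u_ie_j)^\top+\sum_i\frac{(Mu)_i}{u_i}E_i.\tag{9}$$

It suffices to treat $aa^\top$ with $a=se_i-(1-s)e_j$ and $s\in[0,1]$. Write $a=\lambda a'+(1-\lambda)a''$ for adjacent grid vectors $a',a''$. Then

$$\lambda a'a'^\top+(1-\lambda)a''a''^\top=aa^\top+\lambda(1-\lambda)q^{-2}(e_i+e_j)(e_i+e_j)^\top.$$

By (3), the last term has inner product with $C$ at most $q^{-2}\le\varepsilon\delta/2\le\varepsilon\,a^\top Ca$. ∎

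### C.2 A Nearly Optimal Point Close to $w^0$

Put $d=d(\mathcal B)\ge1$ and $D=6db^2\ell$. A few incorrect blocks can reverse the parent relation along a long chain of correct ones. The next lemma shows that only $\ell$ members of each such chain need to be changed.

**Lemma C.2.** *There is $w^*\ge0$ with $\|w^*-w^0\|_1\le D$ and $\Phi(w^*)\le f^\star+\varepsilon D$.*

*Proof.* Consider the trees of $\mathcal B\cap\mathcal B^\star$, including isolated vertices. Call one *touched* if it meets a member of $\mathcal B\triangle\mathcal B^\star$. At most $db$ are touched. An untouched tree is a whole tree of both forests, and we give it the same root in both. Root the rest of $\mathcal B^\star$ arbitrarily, and write $P_B^\star$ for the terms of (6) for $\mathcal B^\star$.

In a touched tree, let $x$ and $y$ be the vertices nearest the root in $\mathcal B^\star$ and in $\mathcal B$, respectively. Let $x=v_0,B_1,\dots,B_s,v_s=y$ be their route. Members of the tree off this route have $P_B^\star=P_B$, while

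$$P^\star_{B_t}-P_{B_t}=E_{v_t}-E_{v_{t-1}}.\tag{10}$$

Call the route *long* if $s>\ell$, and in that case put $z=v_\ell$.

From the sum (6) for $\mathcal B$, discard the members outside $\mathcal B^\star$, the roots in touched trees, and the first $\min\{s,\ell\}$ members of each route. The discarded weight is

$$W\le2db+db^2\ell\le2db^2\ell.$$

Let $K$ be the sum of the remaining terms, and set

$$M=\Theta^\star+\varepsilon\sum_{\text{long routes}}(E_x+E_z)-K.$$

By (6) and (10), $M$ is a sum of terms $E_r$, terms $P^\star_B$, and one term

$$\Psi-(1-\varepsilon)(E_x+E_z)+E_y,\qquad\text{where }\Psi=E_x+\sum_{t\le\ell}P^\star_{B_t},\tag{11}$$

for each long route.

We check that (11) is positive semidefinite. By (3), $\operatorname{tr}\widehat\Theta_B\le b/\delta$. Hence $\widehat R_B\succeq(\delta/b)I$, and its off-diagonal entries are at most $1-\delta/b$. By Lemma A.1, the inverse of $\Psi$ on $B_1\cup\dots\cup B_\ell$ has unit diagonal and $(x,z)$ entry $\rho\le(1-\delta/b)^\ell\le\varepsilon$. Taking the Schur complement onto $\{x,z\}$ gives

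$$\Psi\succeq(E_x+E_z)/(1+\rho)\succeq(1-\varepsilon)(E_x+E_z).$$

So $M$ is a positive semidefinite Z-matrix supported on $G$. Since $\langle C,\Theta^\star\rangle=p$ and $\langle C,K\rangle=p-W$,

$$\langle C,M\rangle\le W+2\varepsilon db\le3db^2\ell.$$

Let $w^*$ be the weights of $K$ plus those that Lemma C.1 gives for $M$. Then

$$\|w^*-w^0\|_1\le1+W+3(1+\varepsilon)db^2\ell\le D.$$

Finally, $\Theta(w^*)\succeq\Theta^\star$ and $\|w^*\|_1\le p+2\varepsilon db+3\varepsilon db^2\ell\le p+\varepsilon D$. These give the bound on $\Phi(w^*)$. ∎

### C.3 The Iteration

Let $\mathrm{KL}(v\|w)=\sum_k\big(v_k\log(v_k/w_k)-v_k+w_k\big)$, and set

$$H=\big\lceil\varepsilon^{-1}\log(1+12pb^2\ell N)\big\rceil,\qquad L=\big\lceil\max\{1/\delta,\ 2H+\log(bN)\}\big\rceil+3,\qquad\eta=\frac1{16L}.$$

For $t=0,\dots,H/\eta-1$, compute estimates $\hat\sigma_k$ of $\sigma_k(w^t)$ with relative error at most $\varepsilon/(8L)$, and put

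$$w^{t+1}=\arg\min_{w\ge0}\ \langle\mathbf 1-\hat\sigma,w\rangle+\varepsilon\|w-w^0\|_1+\eta^{-1}\mathrm{KL}(w\|w^t).\tag{12}$$

Explicitly, $w_k^{t+1}$ is the median of $w_k^0$ and the two numbers $w_k^t\exp(\eta(\hat\sigma_k-1\pm\varepsilon))$. Return $\Theta(\bar w)$, where $\bar w$ is the average of $w^1,\dots,w^{H/\eta}$. The $\ell_1$ term will absorb the estimation errors.

**Lemma C.3.** *All iterates satisfy $\sigma_k(w^t)\le8L$ and $e^{-2H}/N\le w^t_k\le4b$.*

*Proof.* We have $w^{t+1}\ge e^{-2\eta}w^t$. This gives the lower bound on the weights, and also $\sigma_k(w^{t+1})\le e^{2\eta}\sigma_k(w^t)$. Initially, by (3),

$$\sigma_k(w^0)\le\langle R^{\mathcal B},A_k\rangle\le\operatorname{tr}A_k\le1/\delta\le L.$$

Moreover, $w_kA_k\preceq\Theta(w)$ implies $w_k\sigma_k(w)\le\operatorname{rank}A_k\le b$.

Suppose that $\sigma_k(w^t)>8L>e^2L$. Then $t>1/\eta$, and $\sigma_k>L$ at each of the preceding $1/\eta$ iterates. Each of those steps multiplies $w_k$ by at least $e^{\eta(L-3)}$. Hence $w_k^t\ge e^{L-3-2H}/N\ge b$, contradicting $w_k\sigma_k\le b$.

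It follows that $|\hat\sigma_k-\sigma_k|\le\varepsilon$, and that a step at most doubles a weight. A weight increases only if $\hat\sigma_k>1-\varepsilon$, which forces $\sigma_k\ge1/2$ and $w_k\le2b$. Since $w_k^0\le b$, the upper bound follows. ∎

Write $w=w^t$, $w'=w^{t+1}$ and $r_k=w'_k/w_k\ge1/2$. By the Cauchy–Binet formula, $\det\Theta(w)$ is a polynomial in $w$ with nonnegative coefficients. Its logarithm is therefore convex in the variables $\log w_k$, with partial derivatives $w_k\sigma_k(w)$. Thus

$$\Phi(w')-\Phi(w)-\langle\nabla\Phi(w),w'-w\rangle\le\sum_kw_k\sigma_k(w)(r_k-1-\log r_k)\le\eta^{-1}\mathrm{KL}(w'\|w).$$

The last step uses Lemma C.3 and the inequality $r-1-\log r\le2(r\log r-r+1)$ for $r\ge1/2$, which follows by comparing second derivatives.

The optimality condition of (12) gives the usual three-point inequality

$$\langle\mathbf 1-\hat\sigma,w'-w^*\rangle+\varepsilon\|w'-w^0\|_1-\varepsilon\|w^*-w^0\|_1\le\frac{\mathrm{KL}(w^*\|w)-\mathrm{KL}(w^*\|w')-\mathrm{KL}(w'\|w)}{\eta}.$$

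Convexity gives $\Phi(w)-\Phi(w^*)\le\langle\nabla\Phi(w),w-w^*\rangle$, and the estimation error satisfies

$$\langle\hat\sigma-\sigma(w),w'-w^*\rangle\le\varepsilon\|w'-w^0\|_1+\varepsilon\|w^*-w^0\|_1.$$

Adding these four inequalities yields

$$\Phi(w^{t+1})-\Phi(w^*)\le2\varepsilon D+\eta^{-1}\big(\mathrm{KL}(w^*\|w^t)-\mathrm{KL}(w^*\|w^{t+1})\big).\tag{13}$$

Each ratio $w^*_k/w^0_k$ is at most $1+ND$, so the $k$-th term of $\mathrm{KL}(w^*\|w^0)$ is at most $|w_k^*-w_k^0|\log(1+ND)$. As $d\le2p$, we get $\mathrm{KL}(w^*\|w^0)\le\varepsilon DH$. Averaging (13) and applying Lemma C.2 gives

$$\Phi(\bar w)\le f^\star+4\varepsilon D=f^\star+24\,\varepsilon b^2\ell\,d.$$

### C.4 Cost of the Estimates

We use the following result of Daitch and Spielman [15, Section 4]. Let $X=YY^\top\in\mathcal M^p$, where $Y$ is given and has $\nu$ columns, each with at most two nonzero entries. Suppose that the eigenvalues of $X$ lie in a known interval whose endpoints have ratio $\kappa$. Then a linear system in $X$ can be solved to relative error $\xi$ in the $X$-norm in expected time $\nu\log^{O(1)}(\nu\kappa/\xi)$.

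Formula (9) factors each $P_B$ explicitly. Take $u=\widehat R_Be_{v_B}$ on the component of $v_B$ in $\operatorname{supp}(\widehat\Theta_B)$, and $u=\widehat R_B\mathbf 1$ on the other components. Thus $X=\Theta(w^t)$ has such a factor $Y$ with $\nu=O(N+pb)$. By (3) and Lemma C.3, we may take $\kappa=4bN^2e^{2H}/\delta$.

The number $w_k\sigma_k$ is the sum of $\|Y^\top X^{-1}y\|_2^2$ over the columns $y$ belonging to atom $k$. We estimate these norms as in [14]. Let $\Pi$ be a normalized random sign matrix with $O((L/\varepsilon)^2\log(p\nu LH))$ rows, drawn afresh in each iteration. By the Johnson–Lindenstrauss lemma, with probability at least $1-p^{-2}/2$, all the norms in all iterations are preserved to relative error $\varepsilon/(50L)$.

Computing $\Pi Y^\top X^{-1}$ takes one solve per row, and applying it to a column $y$ takes constant time per row. By the Cauchy–Schwarz inequality, solver error $\xi$ adds relative error at most $\xi\|\Pi\|_F=\xi\sqrt\nu$ to each norm. Hence $\xi=\varepsilon/(50L\sqrt\nu)$ gives the required accuracy.

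Restarting any solve that exceeds twice its expected time bound gives a fixed budget, at the price of a logarithmic factor and a further failure probability of $p^{-2}/2$. There are $16LH$ iterations, and $q$, $L$, $H$ and $\log\kappa$ are all polynomial in $b\log p/(\varepsilon\delta)$. This proves the theorem. ∎

## D Proof of Theorem 3.1(b)

Every returned matrix is optimal by part (a). The costs follow from those of the two procedures, which do not depend on the hypothesis on $G_\gamma$.

Now suppose that this hypothesis holds. Since $\log(1/\varepsilon)\le\varepsilon^{-1/2}$, our choice of $\varepsilon$ gives

$$\varepsilon\ell\le2(b/\delta)\sqrt\varepsilon=\gamma^3/(2400\,b^{10}).$$

Step 2 is reached only if $\mathcal B\ne\mathcal B^\star$. By Theorems 3.2 and 3.3, with probability at least $1-p^{-2}$ it multiplies $d(\mathcal B)$ by at most

$$50b^8\gamma^{-3}\cdot24\,\varepsilon b^2\ell\le1/2.$$

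Initially $d(\emptyset)\le p-1$. With probability at least $1-1/p$, the algorithm therefore stops early or reaches $d(\mathcal B)=0$ within $\lceil\log_2p\rceil$ executions. In the latter case (iii) holds. ∎

## E Proof of Proposition 3.5

Let $J=V\setminus\{u,v\}$. The Schur complement of $\Theta^\star$ onto $\{u,v\}$ is the inverse of $R^\star_{\{u,v\}}$, so

$$\varphi(R^\star_{uv})=-\Theta^\star_{uv}+\Theta^\star_{uJ}(\Theta^\star_J)^{-1}\Theta^\star_{Jv}.$$

The last term is nonnegative. It vanishes exactly when $G^\star$ has no path from $u$ to $v$ through $J$. If $uv\in G^\star$, then $R^\star_{uv}=C_{uv}$. Otherwise $-\Theta^\star_{uv}=0<\varphi(C_{uv})$. This proves the upper bound and its equality case.

For the lower bound, define vectors $h,h'$ by $(h_u,h_v)=(1,0)$, $(h'_u,h'_v)=(0,1)$, and $\Theta^\star h=\Theta^\star h'=0$ on $J$. Both are nonnegative. Since $R^\star e_u=h+R^\star_{uv}h'$, we have $h\le\mathbf 1$, and likewise $h'\le\mathbf 1$. Also $(\Theta^\star h')_u=-\varphi(R^\star_{uv})$. Terms with both indices in $U$ cancel in the following sum, so

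$$\varphi(R^\star_{uv})=\sum_{i\in U}\big(h'_i(\Theta^\star h)_i-h_i(\Theta^\star h')_i\big)=\sum_{i\in U,\,j\notin U}|\Theta^\star_{ij}|(h_ih'_j-h'_ih_j)\le\sum_{i\in U,\,j\notin U}|\Theta^\star_{ij}|.$$

The left side is at least $\varphi(C_{uv})$. Applying the upper bound to every term on the right other than $(u,v)$ completes the proof. ∎
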